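\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,cite}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\R{\mathbb R}
\def\1{{\bf 1}}
\def\cE{\mathcal E}
\def\cF{\mathcal F}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Negative spherical perceptron with correlated Gaussian patterns:\\ the worst-case error of lifting is logarithmic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

Stojnic lowered Gardner's upper bound on the storage capacity of the negative spherical perceptron by an exponential lifting of Gordon's comparison. We determine, up to constant factors, how much further this bound can be lowered in the worst case. The patterns are Gaussian, and we measure capacity through the number of weights needed to store them. For independent patterns with arbitrary unequal thresholds, the lifted bound is correct up to an absolute constant factor. For patterns whose correlation matrix has rank $m$, and more generally for any closed convex constraint in $\R^m$, we prove a converse: if the lifted bound does not exclude $n$ weights, then $O(n\log(3+m/n))$ weights suffice, with no change in the thresholds. The logarithm is necessary. For every $\kappa<0$ we construct correlated patterns with threshold $\kappa$ that attain it in the linear regime with $m/n$ large. We also treat the bound with $r$ nested levels. Its worst-case error is a factor of order $\log^{1/r}(m/n)$, with constants depending on $r$ and, in the examples, on $\kappa$.

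\vspace*{0.25in} \noindent {\bf Index Terms: Negative spherical perceptron; storage capacity; correlated patterns; lifting}.

\section{Introduction}
\label{sec:intro}

We first recall the model. A spherical perceptron with $n$ weights stores a list of patterns in $\R^n$ if some unit vector $x$ has inner product at least $\kappa_i$ with the $i$-th pattern, for every $i$. Throughout, $H$ is an $m\times n$ matrix of independent standard normals. The patterns are the rows of $AH$, where $A$ is a fixed matrix with unit rows. Each pattern is thus standard normal, $AA^T$ is their correlation matrix, and $m$ may be taken to be its rank. The uncorrelated case is $A=I$. The perceptron is called negative when all thresholds equal some $\kappa<0$.

With $K=\{y\in\R^m:(Ay)_i\geq\kappa_i \mbox{ for all } i\}$, storage is the feasibility of
\begin{equation}
Hx\in K,\qquad \|x\|=1. \label{eq:feas}
\end{equation}
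We allow $K$ to be any nonempty closed convex set. Because of the sphere, (\ref{eq:feas}) is still a nonconvex problem. Let $p_n(K)$ be the probability that it is feasible, which is nondecreasing in $n$, and set
\[
n_c(K)=\min\{n:p_n(K)\geq 1/2\}.
\]
The storage capacity is the number of patterns divided by $n_c(K)$. An upper bound on the capacity is therefore a lower bound on $n_c(K)$.

In \cite{StoNeg} Stojnic introduced such a bound for the uncorrelated negative perceptron. We denote it by $n_{lift}$. That paper notes that unequal thresholds can be accommodated and leaves correlated patterns for later work. Its bound depends on $K$ only through the distance from a Gaussian vector to $K$, so the same formula makes sense for every $K$. We ask how large $n_c/n_{lift}$ can be, that is, by what factor the capacity bound can still be lowered. The answer has three parts.

1) For independent patterns with any thresholds, $n_c/n_{lift}$ lies between two positive absolute constants, and the common order of $n_c$ and $n_{lift}$ is explicit (Theorem \ref{thm:uncor}).

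2) For every $K$ one has $c\,n_{lift}\leq n_c\leq C\,n_{lift}\log(3+m/n_{lift})$. For every $\kappa<0$, correlated negative perceptrons attain the logarithm when $m/n$ is a large constant and $n\to\infty$.

3) The lifted bound is, up to constants, the first of a sequence $n^{(1)}\leq n^{(2)}\leq\dots$ of replica symmetry breaking expressions. Part 2) is the case $r=1$ of
\[
n^{(r)}/7\leq n_c\leq C_r\,n^{(r)}\log^{1/r}(3+m/n^{(r)})
\]
(Theorems \ref{thm:valid} and \ref{thm:converse}), and the exponent $1/r$ is attained in the same regime (Theorem \ref{thm:example}). Thus one level gives the order of the capacity for independent patterns, and no fixed number of levels does so for all correlated patterns.

The paper proceeds as follows. Section \ref{sec:known} collects earlier results and the tools that we use. Section \ref{sec:levels} defines the levels and shows that each of them bounds $n_c$. Section \ref{sec:converse} limits the possible improvement, and Section \ref{sec:example} constructs the matching examples. Section \ref{sec:conc} has concluding remarks.

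\section{Known results}
\label{sec:known}

Below, $g,g',h$ are independent standard normal vectors, $\gamma$ is the standard Gaussian measure, and $\Phi$ is the standard normal distribution function. The letters $c,C$ without subscripts denote positive absolute constants that may change from line to line.

For uncorrelated patterns with a common threshold, Gardner \cite{Gar88} predicted the capacity $1/E(g_1+\kappa)_+^2$. This is correct for $\kappa\geq0$ \cite{SchTir,StoGen} and is an upper bound for $\kappa<0$ \cite{StoGen}. The improvement in \cite{StoNeg} rests on the following consequence of Gordon's theorem \cite{Gordon}.

\begin{theorem}[\cite{StoNeg}]
Let $\xi_n=\min_{\|x\|=1}\max_{u}(\kappa u^T\1-u^THx)$ and $\tilde D=\max_u u^T(g+\kappa\1)$, where $u$ ranges over the nonnegative unit vectors in $\R^m$. For $c_3>0$ and $h\in\R^n$,
\begin{equation}
E\xi_n\geq-\frac1{c_3}\log\left(S_n(c_3)\,Ee^{-c_3\tilde D}\right),\qquad S_n(c_3)=e^{-c_3^2/2}Ee^{c_3\|h\|}.\label{eq:sto}
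\end{equation}
\end{theorem}
\begin{proof}
See Section 4.1 of \cite{StoNeg}.
\end{proof}

Storage fails when $\xi_n>0$. A positive $\tilde D$ equals $\|(g+\kappa\1)_+\|=\dist(-g,K)$, and this distance is what \cite{StoNeg} evaluates. For general $K$ we accordingly write $D(y)=\dist(y,K)$ and $D=D(g)$, and we set
\begin{equation}
n_{lift}(K)=\min\{n\geq2:\ S_n(c_3)\,Ee^{-c_3D}\geq1\mbox{ for all }c_3>0\}.\label{eq:nlift}
\end{equation}
This is the first dimension in which the bound finds no obstruction. Several points about related work are relevant.

1) Montanari, Zhong and Zhou \cite{MZZ} showed by a second moment argument that the lifted bound is correct to leading order as $\kappa\to-\infty$, where the capacity is $(1+o(1))\log|\kappa|/\Phi(\kappa)$. This is the closest earlier converse. It concerns independent patterns with a common threshold in the linear regime.

2) Expressions with several levels come from the replica analysis of \cite{FP,FPSUZ}. Stojnic's full lifting \cite{StoFl} produces a hierarchy of the same nested type. The recent preprints \cite{OAI1,OAI2} give a free energy formula for bounded continuous single-pattern potentials and a sharp feasibility threshold at $\kappa=-1$. These perceptron results concern independent patterns at a fixed density, and we do not use them.

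3) Problem (\ref{eq:feas}) is closely related to the radius of a random section of $K$. For symmetric sets, Klartag and Vershynin \cite{KV} and Mourtada \cite{Mou} relate this radius to small ball probabilities, allowing constant factors in the radius. Here the radius must be kept exact, since multiplying a very negative $\kappa$ by $2$ changes the capacity by a factor exponential in $\kappa^2$.

4) Our correlations are Gaussian correlations between patterns. The ``correlated case'' of \cite{Gar88,StoGen,StoNeg} refers to biased patterns, a different model that we do not treat.

We will use Gaussian concentration and four further facts. Write $T_\tau f(y)=Ef(\tau y+\sqrt{1-\tau^2}g)$ and
\[
\cE_f(q)=\int f\,T_qf\,d\gamma=\|T_{\sqrt q}f\|_2^2=\sum_{k\geq0}q^k\|f_k\|_2^2,\qquad 0\leq q<1,
\]
where $f_k$ is the Hermite component of degree $k$. Norms and densities refer to $\gamma$.

\begin{itemize}
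\item[(G1)] (Nelson \cite{Nelson}, Borell \cite{Borell}.) If $p\geq2$ and $\tau^2\leq1/(p-1)$, then $\|T_\tau f\|_p\leq\|f\|_2$. If $f\geq0$, then $E[1/T_{1/2}f]\leq(E\sqrt f)^{-2}$.

\item[(G2)] (Neeman \cite{Neeman}.) Let $x_1,\dots,x_l$ be unit vectors with nonnegative pairwise inner products, and let $\Omega\subset\R^m$ be Borel with $\gamma(\Omega)=\Phi(-b)$. Then $P(Hx_i\notin\Omega\mbox{ for all }i)\leq P(h^Tx_i\leq b\mbox{ for all }i)$.

\item[(G3)] (Convex min-max theorem \cite{TOH}, following \cite{StoReg}.) Let $w,u$ range over compact convex sets and let $\psi$ be continuous and convex-concave. For every $b$,
\[
P(\min_w\max_u[u^THw+\psi(w,u)]\geq b)\leq2P(\min_w\max_u[\|w\|g^Tu+\|u\|h^Tw+\psi(w,u)]\geq b).
\]

\item[(G4)] (Girsanov, F\"ollmer; see \cite{Lehec}.) Let $W$ be a Brownian motion. For an adapted drift $u$, the law of $W+\int_0^\cdot u$ has relative entropy at most $\frac12E\int\|u\|^2$ with respect to that of $W$. Let $f$ be a smooth positive bounded density with $\nabla^2\log f$ bounded, and put $f^{[q]}(y)=Ef(y+\sqrt{1-q}g)$. Then the solution of $X_q=W_q+\int_0^qv$ with $v_q=\nabla\log f^{[q]}(X_q)$ has density $f^{[q]}$ with respect to the law of $W_q$. Moreover, $v$ is a martingale and $\frac12E\int_0^q\|v\|^2=E\log f^{[q]}(X_q)$.
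\end{itemize}

For compact $K$, apply (G3) to two unit balls with $\psi(w,u)=-\max_{y\in K}u^Ty$. The min-max on the left is $\min_wD(Hw)$. The choice $w=-h/\|h\|$ bounds the one on the right by $(D-\|h\|)_+$. Letting $b\downarrow0$ gives
\begin{equation}
P(Hw\notin K\mbox{ for all }\|w\|\leq1)\leq2P(D>\|h\|).\label{eq:ball}
\end{equation}
This extends to unbounded $K$ by intersecting with growing balls.

\section{Levels of lifting}
\label{sec:levels}

The parameters of level $r\geq1$ are $0=q_0<\dots<q_r=1$, $0<\zeta_1\leq\dots\leq\zeta_r$ and $\chi>0$. Put $\zeta(q)=\zeta_j$ on $[q_{j-1},q_j)$, $\lambda(q)=\chi+\int_q^1\zeta$ and $\lambda_j=\lambda(q_j)$. Define nonnegative functions by
\begin{equation}
\varphi_r(y)=\frac{D(y)^2}{2\chi},\qquad
\varphi_{j-1}(y)=-\frac1{\zeta_j}\log Ee^{-\zeta_j\varphi_j(y+\sqrt{q_j-q_{j-1}}\,g)},\label{eq:rec}
\end{equation}
and set
\begin{equation}
I_{per}=\varphi_0(0),\qquad I_{sph}=\int_0^1\frac{dq}{\lambda(q)}=\sum_{j=1}^r\frac1{\zeta_j}\log\frac{\lambda_{j-1}}{\lambda_j},\qquad
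n^{(r)}(K)=\max\left(1,\ \sup\frac{2I_{per}}{I_{sph}}\right).\label{eq:nr}
\end{equation}
The supremum is over all parameters. This is the zero temperature replica symmetry breaking expression (cf.\ \cite{FPSUZ}), written for a general $K$. The limit $\zeta_1\to0$ gives the usual ansatz with $r-1$ steps of breaking. Taking equal $\zeta_j$'s shows that $n^{(r)}$ is nondecreasing in $r$. For $r=1$, with $s=\zeta_1/\chi$,
\begin{equation}
n^{(1)}(K)=\max\left(1,\ \sup_{s>0}\frac{-2\log Ee^{-sD^2/2}}{\log(1+s)}\right)\geq ED^2.\label{eq:n1}
\end{equation}
The last inequality comes from $s\to0$, and $ED^2$ is Gardner's value. The first level agrees with the bound of \cite{StoNeg} in the following sense.

\begin{lemma}\label{lem:equiv}
For every nonempty closed convex $K$, $\ c\,n^{(1)}(K)\leq n_{lift}(K)\leq C\,n^{(1)}(K)$.
\end{lemma}
\begin{proof}
Write $c_3=u\sqrt n$. We first show that
\begin{equation}
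(1+u)^{n-1}\leq S_n(c_3)\leq(1+u)^{2n},\qquad Ee^{-c_3\|h\|}\geq(1+u)^{-2n}.\label{eq:S}
\end{equation}
Shifting the radial variable by $c_3$ gives $S_n(c_3)\geq E(1+c_3/\|h\|)^{n-1}$, and Jensen's inequality gives the first bound. Concentration gives $S_n(c_3)\leq e^{nu}$, which proves the second for $u\leq1$. For $u\geq1$ use $2c_3\|h\|\leq c_3^2+n+c_3^2\|h\|^2/(c_3^2+n)$, which gives $S_n(c_3)\leq(e(1+u^2))^{n/2}$. For the third, rescaling $h$ by $1/(1+u)$ gives $Ee^{-c_3\|h\|}\geq(1+u)^{-n}e^{-nu/(1+u)}$, and $u/(1+u)\leq\log(1+u)$.

Let $n=\lceil n^{(1)}\rceil$. Then $Ee^{-sD^2/2}\geq(1+s)^{-n/2}=Ee^{-s\|h\|^2/2}$ for all $s$. The function $e^{-c_3|x|}$ is a mixture of the functions $e^{-sx^2/2}$, so $Ee^{-c_3D}\geq(1+u)^{-2n}$. Since $S_{16n}(c_3)\geq(1+u/4)^{8n}\geq(1+u)^{2n}$, we get $n_{lift}\leq16n$.

Now let $n=n_{lift}$, so that $Ee^{-c_3D}\geq(1+u)^{-2n}$. Letting $u\to0$ gives $ED\leq2\sqrt n$. As $D$ is $1$-Lipschitz, $ED^2\leq5n$. By Jensen's inequality the ratio in (\ref{eq:n1}) is then at most $Cn$ for $s\leq4$. For $s\geq4$ take $u=s^3$ to obtain
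\[
P(D\leq\sqrt{n/s})\geq(1+s^3)^{-2n}-e^{-s^{5/2}n}\geq\tfrac12(1+s^3)^{-2n}.
\]
Hence $Ee^{-sD^2/2}\geq\frac12e^{-n/2}(1+s^3)^{-2n}$, and the ratio is again at most $Cn$.
\end{proof}

\subsection{Every level bounds the capacity}

We next check that, up to a constant factor, $n^{(r)}$ is a lower bound on $n_c$ for all $K$. Suppose $p_n(K)>0$. Condition on (\ref{eq:feas}) being feasible and on $\|H\|$ being at most a large constant. The probability $p$ of this event can be made arbitrarily close to $p_n(K)$. Choose a solution $x(H)$ measurably, and let $Y_0\in K$ have the conditional law of $Hx(H)$.

Let $F$ be a linear combination of Hermite polynomials of total degree $k$. It has parity $(-1)^k$, so on the sphere $F(Hx)$ agrees with a homogeneous polynomial in $x$ of degree $k$. Such polynomials form a rotation invariant space of dimension $\binom{k+n-1}{k}$. The squares of an orthonormal basis of this space, for the uniform probability measure $dx$, sum to the dimension at every point. Therefore
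\[
(EF(Y_0))^2\leq\frac1pE\max_{\|x\|=1}F(Hx)^2\leq\frac1p\binom{k+n-1}{k}E\int F(Hx)^2dx=\frac1p\binom{k+n-1}{k}\|F\|_2^2.
\]
For $0<\tau<1$, let $f$ be the density of $\tau Y_0+\sqrt{1-\tau^2}g$. Since $\int Ff\,d\gamma=\tau^kEF(Y_0)$, we get $\|f_k\|_2^2\leq\binom{k+n-1}{k}/p$ and hence $\cE_f(q)\leq(1-q)^{-n}/p$. As $Y_0$ is bounded, (G4) applies to $f$. With $V(q)=E\|v_q\|^2$, Jensen's inequality gives
\begin{equation}
\frac12\int_0^qV\leq\log\cE_f(q)\leq n\log\frac1{1-q}+\log\frac1p.\label{eq:V}
\end{equation}

For any adapted drift $u$, the Gibbs variational inequality and the first part of (G4), applied to each step of (\ref{eq:rec}), give
\begin{equation}
I_{per}\leq E\left[\int_0^1\frac{\|u_q\|^2}{2\zeta(q)}dq+\frac1{2\chi}D\Big(W_1+\int_0^1u\Big)^2\right].\label{eq:control}
\end{equation}
Take $u_q=\zeta(q)\omega_q$, where $\omega_q=\int_0^qv_s\,ds/\lambda(s)$. Then $W_1+\int_0^1u=X_1-\chi\omega_1$, whose distance from $K$ is at most $\chi\|\omega_1\|+D(X_1)$. Here $ED(X_1)^2\to0$ as $\tau\to1$. Differentiating $\lambda\|\omega\|^2/2$ and using the martingale property, we find
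\[
E\left[\int_0^1\frac\zeta2\|\omega\|^2+\frac\chi2\|\omega_1\|^2\right]=E\int_0^1\omega_q^Tv_q\,dq=\int_0^1V(s)\frac{1-s}{\lambda(s)}ds.
\]
The weight $(1-s)/\lambda(s)$ is nonincreasing because $\zeta$ is nondecreasing, and it vanishes at $s=1$. Integration by parts and (\ref{eq:V}) bound the last integral by $2nI_{sph}+2\log(1/p)/\lambda_0$. Also $1/\lambda_0\leq I_{sph}$. We record the conclusion.

\begin{theorem}\label{thm:valid}
For every nonempty closed convex $K\subset\R^m$ and all $r,n\geq1$,
\[
p_n(K)\leq\exp\left(n-n^{(r)}(K)/4\right).
\]
In particular, $n^{(r)}(K)\leq7n_c(K)$.
\end{theorem}
\begin{proof}
Letting $\tau\to1$ and then $p\to p_n(K)$ in (\ref{eq:control}) gives $2I_{per}/I_{sph}\leq4n+4\log(1/p_n(K))$ for all parameters.
\end{proof}

\section{Limits on lowering the storage capacity}
\label{sec:converse}

In this section we construct solutions. The link between energies and hitting probabilities is classical (see \cite{Kho}), and second moments were applied to the negative perceptron in \cite{MZZ}. For an asymmetric set, a plain second moment may give only an exponentially small probability. The next lemma corrects this with a second group of weights.

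\begin{lemma}\label{lem:hit}
Let $f$ be a bounded density vanishing outside a closed set $K'\subset\R^m$. Suppose that, for an integer $k\geq1$,
\begin{equation}
\cE_f(q)\leq\left(\frac e{1-q}\right)^k\quad\mbox{for all }0\leq q<1.\label{eq:energy}
\end{equation}
Let $0\leq\delta\leq k/m$ and let $H$ have $205k$ columns. With probability at least $1-3e^{-2k}$, there is an $x$ with $\|x\|=1+\delta$ and $Hx\in K'$.
\end{lemma}
\begin{proof}
Take disjoint blocks $H_1,H_2$ of $200k$ and $2k+3$ columns. Let $\rho=\sqrt{15}/4$ and
\[
Z(y)=\int f(\rho y+H_2z/4)\,dz,
\]
where $z$ is uniform on the unit sphere of $\R^{2k+3}$. The inner product $\theta$ of two independent copies of $z$ has density proportional to $(1-\theta^2)^k$, with normalizing factor at most $(k+1)/2$. The two corresponding arguments of $f$ have correlation $1-(1-\theta)/16$. Thus
\[
EZ(g)^2\leq(16e)^k\,\frac{k+1}2\int_{-1}^1(1+\theta)^kd\theta=(32e)^k\leq e^{4.5k}.
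\]
Next, $E_gZ(g)=\int T_{1/4}f(H_2z)\,dz$. Put $\bar f=T_{1/2}f$. H\"older's inequality gives $1=(E\bar f)^3\leq(E\bar f^{1/2})^2E\bar f^2$. By Jensen's inequality and (G1),
\[
E\frac1{E_gZ(g)}\leq E\frac1{T_{1/2}\bar f}\leq E\bar f^2=\cE_f(1/4)\leq e^{1.3k}.
\]
By Markov's inequality, except for a set of $H_2$ of probability $2e^{-2k}$, we have $E_gZ^2\leq e^{6.5k}$ and $E_gZ\geq e^{-3.3k}$. For such $H_2$, Cauchy--Schwarz gives $\gamma(Z>0)\geq e^{-14k}$.

Let $\rho'=\sqrt{(1+\delta)^2-1/16}$, so that $1\leq\rho'/\rho\leq1+2\delta$. By a change of variables, the set $\Omega=(\rho/\rho')\{Z>0\}$ has measure at least $(1+2\delta)^{-m}e^{-14k}\geq e^{-16k}$. Apply (G2) to increasing finite sets whose union is dense among the nonnegative unit vectors. The probability that $H_1x_1\notin\Omega$ for all unit $x_1$ is at most
\[
P(\|h_+\|^2\leq32k)\leq e^{48k}Ee^{-3\|h_+\|^2/2}=e^{48k}(3/4)^{200k}\leq e^{-2k}.
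\]
If $H_1x_1\in\Omega$, then $\rho'H_1x_1+H_2z/4\in K'$ for some unit $z$. Take $x=(\rho'x_1,z/4,0)$.
\end{proof}

\subsection{Uncorrelated patterns}

Let $K=\{y:y_i\geq\kappa_i,\ 1\leq i\leq m\}$ and put
\begin{equation}
\Theta=1+\sum_{\kappa_i\geq0}(1+\kappa_i^2)+\sup_{T\geq2}\frac1{\log T}\sum_{-T\leq\kappa_i<0}\Phi(\kappa_i).\label{eq:Theta}
\end{equation}
Here $D^2=\sum_i(\kappa_i-g_i)_+^2$, so $ED^2$ is at least half of the first sum. If $T\geq2$ and $-T\leq\kappa_i<0$, then
\[
-\log Ee^{-T^2(\kappa_i-g_i)_+^2/2}\geq(1-e^{-1/2})\,\Phi(\kappa_i-1/T)\geq c\,\Phi(\kappa_i).
\]
Taking $s=T^2$ in (\ref{eq:n1}), we conclude that $n^{(1)}\geq c\,\Theta$.

In the other direction, take $f=1_K/\gamma(K)$. Then $\cE_f(q)$ is a product over the coordinates. A coordinate with $\kappa_i\geq0$ contributes at most $1/\Phi(-\kappa_i)\leq e^{C(1+\kappa_i^2)}$. Let $X,X'$ be standard normals with correlation $q$. A coordinate with $\kappa_i<0$ contributes
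\[
1+\frac{\mathrm{Cov}(1_{X<\kappa_i},1_{X'<\kappa_i})}{\Phi(-\kappa_i)^2}\leq1+4P(X+X'<2\kappa_i)\leq1+4\Phi(\kappa_i)e^{-\kappa_i^2(1-q)/4},
\]
because $e^{t^2/2}\Phi(-t)$ is decreasing. If $\xi$ is a standard exponential and $T=2\sqrt{\xi/(1-q)}$, the last exponential equals $P(T\geq|\kappa_i|)$. Hence
\[
\log\cE_f(q)\leq C\Theta+4\Theta\,E\log\max(2,T)\leq C\Theta\log\frac e{1-q}.
\]

\begin{theorem}\label{thm:uncor}
For $m$ independent standard normal patterns with arbitrary real thresholds $\kappa_1,\dots,\kappa_m$, the numbers $n_c$, $n_{lift}$ and $\Theta$ are within absolute constant factors of one another.
\end{theorem}
\begin{proof}
Lemma \ref{lem:hit} with $\delta=0$ gives $n_c\leq C\Theta$. We also have $c\,\Theta\leq n^{(1)}\leq7n_c$. Now use Lemma \ref{lem:equiv}.
\end{proof}

For a fixed common threshold in the linear regime, \cite{MZZ} is more precise. The new feature here is uniformity in $m$ and in all the thresholds.

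\subsection{Correlated patterns}

Now let $K$ be any nonempty closed convex set and let $n\geq n^{(r)}(K)$ be real. We will extract from (\ref{eq:rec}) a density that satisfies (\ref{eq:energy}) and is supported very close to $K$. Convexity will then remove the remaining error.

Set $B=\log^{1/r}(3+m/n)>1$ and $\sigma_j=e^{-B^j}$ for $1\leq j\leq r$. Put $\delta=\sigma_r\leq n/m$, and choose the parameters
\[
\zeta_j=B^j,\qquad q_j=1-\sigma_j^2\quad(1\leq j<r),\qquad\chi=\delta^2.
\]
Then $\lambda_0\leq2B^r$ and $\lambda_j\geq\sigma_j^2$. So $\log(\lambda_{j-1}/\lambda_j)\leq(r+3)B^j$ and $I_{sph}\leq r(r+3)$. By (\ref{eq:nr}),
\[
\varphi_0(0)\leq R:=r(r+3)n/2.
\]

Let $Y_j=W_{q_j}$, let $\cF_j$ be generated by $Y_0,\dots,Y_j$, and abbreviate $\varphi_j(Y_j)$ to $\varphi_j$. By (\ref{eq:rec}),
\[
\Lambda_j=\exp\Big(\sum_{i=1}^j\zeta_i(\varphi_{i-1}-\varphi_i)\Big)
\]
is a martingale of mean one. Let $dQ=\Lambda_r\,dP$. Relative entropy is nonnegative, so $E_Q[\log(\Lambda_j/\Lambda_{j-1})|\cF_{j-1}]\geq0$. This says that $\varphi_j$ is a nonnegative $Q$-supermartingale. With $G_j=\{\max_{i\leq j}\varphi_i\leq2R\}$, the maximal inequality gives $Q(G_r)\geq1/2$. On $G_j$,
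\[
\log\Lambda_j=\zeta_1\varphi_0+\sum_{i=1}^{j-1}(\zeta_{i+1}-\zeta_i)\varphi_i-\zeta_j\varphi_j\leq2RB^j.
\]
Consequently $F=\Lambda_r1_{G_r}/Q(G_r)$ has mean one and satisfies
\begin{equation}
E[F|\cF_j]\leq2\Lambda_j1_{G_j}\leq e^{3RB^j},\qquad1\leq j\leq r.\label{eq:F}
\end{equation}
Define $f(Y_r)=E[F|Y_r]$. This density is at most $e^{3RB^r}$ and vanishes outside $K'=\{y:D(y)\leq2\delta\sqrt R\}$.

To bound its energy, fix $1\leq j<r$, put $\tau^2=1-\sigma_j$, and take $\phi\geq0$ with $\|\phi\|_2=1$. Given $\cF_j$, write $Y_r=Y_j+\sigma_jg$. Then $T_\tau\phi(Y_r)=T_\varrho\tilde\phi(g)$, where
\[
\tilde\phi(y)=\phi\Big(\tau Y_j+\sqrt{\tau^2\sigma_j^2+\sigma_j}\;y\Big),\qquad
\varrho^2=\frac{\tau^2\sigma_j^2}{\tau^2\sigma_j^2+\sigma_j}\leq\sigma_j,\qquad E\|\tilde\phi\|_2^2=1.
\]
Let $p=1+1/\sigma_j$ and let $p'$ be its conjugate exponent. H\"older's inequality, (G1) and (\ref{eq:F}) give
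\[
E[F\,T_\tau\phi(Y_r)|\cF_j]\leq(\sup F)^{1/p}E[F|\cF_j]^{1/p'}\|\tilde\phi\|_2\leq e^{3R(B^r\sigma_j+B^j)}\|\tilde\phi\|_2.
\]
The expectation of the left side is $\int\phi\,T_\tau f\,d\gamma$. Also $B^r\sigma_j\leq B^re^{-B}\leq r!$. Maximizing over $\phi$ yields
\begin{equation}
\cE_f(q)\leq e^{12r!RB^j}\quad\mbox{whenever }1-q\geq\sigma_j.\label{eq:Ej}
\end{equation}
For $j=r$ the same bound holds for every $q$, since $\cE_f\leq\sup f$. Given $q$, take the least $j\in\{1,\dots,r-1\}$ with $1-q\geq\sigma_j$, or $j=r$ if there is none. Then $B^{j-1}\leq\log(e/(1-q))$. So (\ref{eq:energy}) holds for every integer $k\geq12r!RB$.

Take such a $k$ and let $H=[H'\ H'']$, with $205k$ and $65k$ columns. By Lemma \ref{lem:hit}, except with probability $3e^{-2k}$ we can choose, as functions of $H'$, vectors with
\[
\|x\|=1+\delta,\qquad H'x=y+\delta b,\qquad y\in K,\qquad\|b\|\leq2\sqrt R\leq2\sqrt k.
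\]
By (\ref{eq:n1}), $ED\leq\sqrt k$. So the distances from $g$ to $K$ and to $K-b$ are at most $5\sqrt k$, except with probability $e^{-2k}$. For $h\in\R^{65k}$ we have $E\|h\|\geq8\sqrt k$, so $P(\|h\|<5\sqrt k)\leq e^{-2k}$. Apply (\ref{eq:ball}) to $H''$ twice, conditionally on $H'$. Except with probability $8e^{-2k}$, there are $w,w'$ in the unit ball with $H''w+b\in K$ and $H''w'\in K$. The vector $(x,\delta w)/(1+\delta)$ has norm at least $1$, and its image is
\[
\frac{y+\delta(H''w+b)}{1+\delta}\in K.
\]
The vector $(0,w')$ has norm at most $1$, and its image is also in $K$. The segment between them contains a solution of (\ref{eq:feas}). This proves our converse.

\begin{theorem}\label{thm:converse}
For every $r\geq1$ there is a constant $C_r$ with the following property. Let $K\subset\R^m$ be nonempty, closed and convex, and let $n\geq n^{(r)}(K)$. Then
\[
p_N(K)\geq1-e^{-N/300}\quad\mbox{for all}\quad N\geq C_r\,n\log^{1/r}(3+m/n).
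\]
In particular, $n_c(K)\leq C\,n_{lift}(K)\log(3+m/n_{lift}(K))$.
\end{theorem}
\begin{proof}
Take $k=\lfloor N/270\rfloor$ above. For $C_r$ large, $k\geq12r!RB\geq24$, and the failure probability is at most $11e^{-2k}\leq e^{-N/300}$. The last statement follows from $r=1$ and Lemma \ref{lem:equiv}.
\end{proof}

\section{Attaining the limit when $\kappa<0$}
\label{sec:example}

The example imposes a joint budget on $r+1$ independent penalties. They act at widely separated length scales, as in Derrida's generalized random energy model \cite{Derrida}. To meet the budget some penalty must be reduced, and reducing any one of them takes many weights. However, no single choice of level-$r$ parameters detects the cost of all $r+1$ reductions.

\subsection{One scale}

For a closed convex $K$ and $0<\sigma\leq1$, put
\[
u(y)=-\log P(y+\sigma g'\in K),\qquad U(K,\sigma)=Eu(\sqrt{1-\sigma^2}\,g).
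\]
Cauchy--Schwarz gives $\gamma(\Omega)^2\leq e^{\|v\|^2}\gamma(\Omega+v)$ for all $\Omega$ and $v$. Hence
\begin{equation}
u(y)\leq2u(y')+\|y-y'\|^2/\sigma^2.\label{eq:shift}
\end{equation}
If $0\in K$ and $\gamma(K)\geq1/2$, then $u(0)\leq\log2$ by convexity, and so
\begin{equation}
u(y)\leq2+\|y\|^2/\sigma^2.\label{eq:crude}
\end{equation}
Each scale uses a variant of Nazarov's polytope \cite{Nazarov}. It behaves like a set of independent constraints with threshold $-t$, but its dimension is only polynomial in $t$.

\begin{lemma}\label{lem:poly}
For all sufficiently large $t$ there are unit vectors $v_1,\dots,v_M\in\R^{\lceil t^7\rceil}$ such that $\pi=M\Phi(-t)$ lies in $[t^{-18},2t^{-18}]$ and the following holds. The function $\psi(y)=t(\max_iv_i^Ty-t)_+$ and the polyhedron $\Pi=\{\psi=0\}$ satisfy
\[
E\psi(g)\geq c\pi,\qquad E\psi(g)^2\leq2\pi,\qquad U(\Pi,\sigma)\leq C\pi\left(1+\frac1{t^2\sigma^2}\right)\quad(0<\sigma\leq1).
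\]
\end{lemma}
\begin{proof}
Take $M=\lceil t^{-18}/\Phi(-t)\rceil\leq e^{t^2}$. Two independent normalized random sign vectors have inner product larger than $t^{-2}$ in absolute value with probability at most $2e^{-t^3/2}$. By a union bound we may arrange $|v_i^Tv_l|\leq t^{-2}$ for all $i\neq l$.

We use two standard tail estimates: $\Phi(-t-x)\leq e^{-tx}\Phi(-t)$ for $x\geq0$, and $c\leq\Phi(-t+x)/\Phi(-t)\leq C$ for $|x|\leq2/t$. Standard normals $X,X'$ whose correlation is at most $t^{-2}$ in absolute value have joint density at most $C\exp(-(x^2+x'^2)/(2+2t^{-2}))$. Therefore
\begin{equation}
P(X>t-1/t,\ X'>t-1/t)\leq C\Phi(-t+2/t)^2\leq C\Phi(-t)^2.\label{eq:pair}
\end{equation}
Bonferroni's inequality gives $E\psi\geq P(\max_iv_i^Tg>t+1/t)\geq c\pi-C\pi^2$, which proves the first claim. The second follows from $E\psi^2\leq t^2ME(g_1-t)_+^2\leq2\pi$.

For the third, let $y=\sqrt{1-\sigma^2}g$ and
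\[
b_i=P(v_i^T(y+\sigma g')>t-1/t\,|\,y),\qquad b=\sum_ib_i,\qquad b'=b-\max_ib_i.
\]
Then $Eb\leq C\pi$. Using independent copies of $g'$ in (\ref{eq:pair}) gives $Eb'^2\leq E\sum_{i\neq l}b_ib_l\leq C\pi^2$. There are three cases.

If $b\leq1/2$, then $u(y)\leq-\log(1-b)\leq2b$.

Suppose $b>1/2$, $b'\leq1/4$ and $\max_iv_i^Ty\leq2t$. Let $l$ maximize $v_l^Ty$, and hence also $b_l$, and put $y'=y-(\psi(y)/t)v_l$. Then $v_l^Ty'\leq t$, and every other inner product has increased by at most $1/t$. So $y'+\sigma g'\notin\Pi$ with probability at most $1/2+b'\leq3/4$. By (\ref{eq:shift}), $u(y)\leq6b+\psi(y)^2/(t\sigma)^2$. Note that $\psi(y)\leq\psi(g)$.

The remaining event has probability at most $C\pi^2+M\Phi(-2t)\leq C\pi^2$. By (\ref{eq:crude}) and H\"older's inequality, its contribution to $U$ is at most
\[
C\pi^2+\sigma^{-2}(E\|g\|^8)^{1/4}(C\pi^2)^{3/4}\leq C\pi^2+Ct^7\pi^{3/2}\sigma^{-2}\leq C\pi+C\pi/(t\sigma)^2.
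\]
Adding the three contributions completes the proof.
\end{proof}

\subsection{The patterns}

Fix $r\geq1$, $\kappa<0$ and $B\geq2$. Let $t_*$ be the maximum of $1$, $|\kappa|$ and the lower limit on $t$ in Lemma \ref{lem:poly}. For $0\leq j\leq r$, apply the lemma with $t_j=t_*e^{B^j}$ to obtain $\psi_j,\Pi_j,\pi_j$. Let $a$ be a large number, to be fixed in terms of $r,\kappa,B$, and put $J_j=\lceil aB^{j+1}/\pi_j\rceil$. Take disjoint blocks of coordinates $y_{j,l}\in\R^{\lceil t_j^7\rceil}$, $1\leq l\leq J_j$, and define
\begin{equation}
\Psi_j(y)=\frac1{J_j}\sum_{l=1}^{J_j}\frac{\psi_j(y_{j,l})}{E\psi_j},\qquad
K_0=\Big\{y:\sum_{j=0}^r\Psi_j(y)\leq r+\frac12\Big\}\subset\R^d.\label{eq:K0}
\end{equation}
The dimension satisfies $d+1\leq Ca\sum_jB^{j+1}t_j^{25}\leq ae^{C_{r,\kappa}B^r}$ for a constant $C_{r,\kappa}$.

The set $K_0$ is a polyhedron and contains the centered ball of radius $|\kappa|$. It is therefore defined by finitely many inequalities $w_i^Ty\geq\kappa$ with $\|w_i\|\leq1$. Add one coordinate, and let $A_0$ have the unit rows $(\pm\sqrt{1-\|w_i\|^2},w_i^T)$, with both signs for each $i$. The set $K_1=\{y\in\R^{d+1}:A_0y\geq\kappa\1\}$ satisfies
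\begin{equation}
\{0\}\times K_0\subset K_1\subset\R\times K_0.\label{eq:sandwich}
\end{equation}
Our example is the product $K=K_1^\nu$. It is a negative perceptron with threshold $\kappa$ whose patterns form $\nu$ independent classes, each with correlation matrix $A_0A_0^T$.

\subsection{Upper bound on $n^{(r)}$}

For each $i$, the set $K_0$ contains $\Pi_i^{J_i}\times\Gamma_i$, where $\Gamma_i=\{\sum_{j\neq i}\Psi_j\leq r+1/2\}$ involves only the remaining coordinates. By the law of large numbers, $\gamma(\Gamma_i)\to1$ as $a\to\infty$. For the set $\Gamma_i$, Markov's inequality shows that $u(\sqrt{1-\sigma^2}g)>\log2$ with probability at most $2(1-\gamma(\Gamma_i))$. By (\ref{eq:crude}) and Cauchy--Schwarz,
\[
U(\Gamma_i,\sigma)\leq2+(d+2)\sqrt{2(1-\gamma(\Gamma_i))}\,\sigma^{-2}\leq2+ae^{-B^r}\sigma^{-2}
\]
for all $i$ and $\sigma$, once $a$ is large enough. Fix such an $a\geq1$. The quantity $U$ is additive over products, and $B^{i+1}t_i^{-2}\leq B^{2i}e^{-2B^i}\leq e^{-B^i}$ for $i\geq1$. Lemma \ref{lem:poly} thus gives
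\begin{equation}
U(K_0,\sigma)\leq Ca\left(B^{i+1}+e^{-B^i}\sigma^{-2}\right).\label{eq:U}
\end{equation}
This holds for $1\leq i\leq r$ and all $\sigma$, and also for $i=0$ and $\sigma=1$. A separating half-space shows that $u(y)\geq\dist(y,K_0)^2/(2\sigma^2)$. Taking $i=r$ and $\sigma\to0$ gives
\begin{equation}
E\dist(g,K_0)^2\leq Cae^{-B^r}.\label{eq:D0}
\end{equation}

Now take any parameters of level $r$, and consider $I_{per}$ for $K_0$. Put $L_j=\log(\lambda_0/\lambda_j)$. By (\ref{eq:nr}),
\begin{equation}
I_{sph}\geq1/\lambda_0,\qquad I_{sph}\geq(L_j-L_{j-1})/\zeta_j\quad(1\leq j\leq r).\label{eq:Isph}
\end{equation}
If $L_r<B^r$, then Jensen's inequality and (\ref{eq:D0}) give $I_{per}\leq Cae^{-B^r}/\chi\leq Ca/\lambda_0\leq CaI_{sph}$.

Otherwise let $j\geq1$ be the first index with $L_j\geq B^j$. Then $L_{j-1}\leq B^{j-1}$ and $L_j-L_{j-1}\geq B^j/2\geq1$. With $\sigma^2=1-q_{j-1}$,
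\[
\zeta_j\sigma^2\geq\lambda_{j-1}-\lambda_j\geq\tfrac12\lambda_{j-1}\geq\tfrac12\lambda_0e^{-B^{j-1}}.
\]
The expression $-\zeta^{-1}\log Ee^{-\zeta X}$ is nonincreasing in $\zeta$. So $I_{per}$ can only increase if, in (\ref{eq:rec}), we replace $\zeta_i$ by $\zeta_j$ for $i>j$ and use plain expectations for $i<j$. Since $e^{-\zeta_j\varphi_r}\geq1_{K_0}$, this gives $I_{per}\leq U(K_0,\sigma)/\zeta_j$. Apply (\ref{eq:U}) with $i=j-1$, noting that $\sigma=1$ when $j=1$. By (\ref{eq:Isph}),
\[
I_{per}\leq Ca\left(\frac{B^j}{\zeta_j}+\frac{e^{-B^{j-1}}}{\zeta_j\sigma^2}\right)\leq CaI_{sph}.
\]
Hence $n^{(r)}(K_0)\leq Ca$.

The quantity $I_{per}$ is additive over products and decreases when the set grows. For $\{0\}\subset\R$ we have $p_2(\{0\})=1$, so $n^{(r)}(\{0\})\leq8$ by Theorem \ref{thm:valid}. By (\ref{eq:sandwich}) there is an absolute constant $C_*\geq1$ with
\begin{equation}
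n^{(r)}(K)\leq C_*\nu a.\label{eq:small}
\end{equation}

\subsection{Lower bound on $n_c$}

Let $\bar\Psi_j$ be the average of $\Psi_j$ over the $\nu$ classes, and let $\eta=1/(2r+2)$. On $K$ we have $\sum_j\bar\Psi_j\leq(r+1)(1-\eta)$. So $K$ is covered by the $r+1$ convex sets $K^{[j]}=\{\bar\Psi_j\leq1-\eta\}$.

Fix $j$ and put $V_j=\nu J_j\pi_j\geq\nu aB^{j+1}$. Independent nonnegative variables satisfy
\[
P\Big(\sum X_l\leq\sum EX_l-x\Big)\leq\exp\Big(-\frac{x^2}{2\sum EX_l^2}\Big),\qquad x\geq0.
\]
By Lemma \ref{lem:poly}, this gives $P(\bar\Psi_j(g)\leq1-\eta/2)\leq e^{-c\eta^2V_j}$. The Lipschitz constant of $\bar\Psi_j$ is at most $t_j/(\sqrt{\nu J_j}\,E\psi_j)\leq Ct_j^{10}/\sqrt{V_j}$. Outside the exceptional event we therefore have $\dist(g,K^{[j]})^2\geq c\eta^2V_jt_j^{-20}$. For $s=t_j^{20}$ it follows that
\[
Ee^{-s\dist(g,K^{[j]})^2/2}\leq2e^{-c\eta^2V_j},\qquad\log(1+s)\leq21(1+\log t_*)B^j.
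\]
By (\ref{eq:n1}), $n^{(1)}(K^{[j]})\geq c_{r,\kappa}\nu aB$ for large $\nu$, where $c_{r,\kappa}>0$ depends only on $r$ and $\kappa$. Theorem \ref{thm:valid} and a union bound give
\begin{equation}
p_N(K)\leq(r+1)\exp(N-c_{r,\kappa}\nu aB/4).\label{eq:large}
\end{equation}
The next theorem collects what the construction shows.

\begin{theorem}\label{thm:example}
Let $r\geq1$ and $\kappa<0$. There are $c_0,\beta_0>0$, depending only on $r$ and $\kappa$, such that the following holds for every fixed $\beta\geq\beta_0$ and all sufficiently large $n$. There is a perceptron with threshold $\kappa$ and correlated standard normal patterns whose set $K\subset\R^m$ satisfies $m\leq\beta n$ and $n^{(r)}(K)\leq n$, while
\[
p_N(K)\leq\exp\left(-c_0\,n\log^{1/r}\beta\right)\quad\mbox{for all}\quad N\leq c_0\,n\log^{1/r}\beta.
\]
The patterns form at most $n$ independent classes with a common correlation matrix that does not depend on $n$.
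\end{theorem}
\begin{proof}
Choose $B$ with $e^{C_{r,\kappa}B^r}=\beta$. For $\beta_0$ large this gives $B\geq2$. Take $\nu=\lfloor n/(C_*a)\rfloor$. Then $m=\nu(d+1)\leq\beta n$, and $\nu a\geq n/(2C_*)$ for large $n$. The claims follow from (\ref{eq:small}) and (\ref{eq:large}).
\end{proof}

By Theorem \ref{thm:converse}, every $K$ with $m\leq\beta n$ and $n^{(r)}(K)\leq n$ has $n_c(K)=O_r(n\log^{1/r}(3+\beta))$. The two theorems thus match up to constant factors. By Lemma \ref{lem:equiv}, the case $r=1$ gives the same conclusion for $n_{lift}$.

\section{Conclusion}
\label{sec:conc}

We measured how far the lifted capacity bound of \cite{StoNeg} can be from the truth for Gaussian patterns. With independent patterns it can be lowered by at most a constant factor, whatever the thresholds. With correlated patterns it can be lowered by at most a logarithmic factor, and at every negative threshold there are correlations for which this factor is attained. With $r$ levels the worst-case factor becomes the $r$-th root of the logarithm. This gives one quantitative form to the suggestion in \cite{StoNeg} that negative thresholds make the problem more combinatorial.

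Theorem \ref{thm:example} concerns the expressions (\ref{eq:nlift}) and (\ref{eq:nr}) applied to $K$ itself. It does not restrict arguments that first split $K$ into pieces, and our proof of (\ref{eq:large}) is such an argument. The worst case is measured in terms of the rank $m$. The number of patterns in our examples is linear in $n$, but with a coefficient much larger than $\beta$. We have not determined the worst case in terms of the number of patterns, nor the best constants.

\end{document}
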